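# A tangent-plane proof of the optimality bound for weighted Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonsmooth convex problems over a Cartesian product of sets can be solved by Mirror Descent with one weight for each set. Luong, Parpas, Rueckert and Rustem identified the optimal weights and the resulting optimality bound. We give a short, self-contained proof of both results with the same constants. The proof follows the tangent planes of the distance-generating function and rests on one observation: a nonnegative function on a convex set stays nonnegative when it is linearized at its minimizer. It uses no three-point lemma for Bregman distances, no conjugate function and no norm on the product space. A single completion of squares controls the iterations and also gives the optimal weights. An example shows that the bound is attained.

**Keywords** Mirror Descent · Weighted Distance · Tangent Plane · Optimality Bound

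## 1 Introduction

First order methods are widely used for large convex problems because their iterations are cheap. The number of iterations, however, depends on how well the step-size fits the problem. When the variables form blocks of different scales, each block should have its own step-size. This paper concerns the analysis of such a method for the problem

$$f^*=\max_{x\in\mathcal X} f(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_N, \tag{1}$$

where $\mathcal X_i$ is a closed convex set in a finite-dimensional space with norm $\|\cdot\|_i$ and dual norm $\|\cdot\|_{i*}$. The assumptions are:

- The function $f$ is concave and attains its maximum at $x^*\in\mathcal X$.
- At each $y\in\mathcal X$ a subgradient $f'_y$ is available, so that $f(x)-f(y)\le\langle f'_y,x-y\rangle$ for all $x\in\mathcal X$.
- The blocks of these subgradients satisfy $\|(f'_y)_i\|_{i*}\le\mathcal L_i$, where $0<\mathcal L_i<\infty$.

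Luong, Parpas, Rueckert and Rustem [7] solve (1) by Mirror Descent (MD) [2,8] with a weighted sum of Bregman distances. Their main result [7, Theorems 2 and 3] determines the optimal weights and step-size. With these parameters, the best of $K$ iterates has error at most $\sqrt{2/K}\sum_i\mathcal L_i\sqrt{\Omega_i}$, where $\Omega_i$ is the largest Bregman distance in $\mathcal X_i$. Their proof constructs a weighted norm and its dual, quotes the general MD estimate, and solves stationarity equations for the weights.

The shortest earlier route that we know applies the classical MD estimate to each block and adds the results. This decomposition is due to Streeter and McMahan [11] for intervals, and is stated for general products by Orabona and Pál [10]. The work then lies in the classical estimate, whose short proofs pass through a three-point lemma for Bregman distances [3,13].

Our proof dispenses with that lemma. We complete a square at every feasible point before the projection is made, and then linearize at the new iterate. The estimate follows at once, and the same square gives the optimal weights. The inequalities obtained are the classical ones, and the contribution is their shorter derivation. Compared with [7], most of the apparatus disappears. Compared with the best earlier argument, which is already short, the saving is its central lemma and the correction term that the lemma produces.

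Section 2 recalls basic MD and its known proofs. Section 3 contains the complete new proof and uses no outside theorem. Section 4 treats products of simplices and products of cubes.

## 2 Basic Mirror Descent algorithm

Let $\psi^i$ be differentiable on $\mathcal X_i$ and 1-strongly convex, meaning that $\langle\nabla\psi^i(u)-\nabla\psi^i(v),u-v\rangle\ge\|u-v\|_i^2$. Its Bregman distance is

$$D_i(u,v)=\psi^i(u)-\psi^i(v)-\langle\nabla\psi^i(v),u-v\rangle .$$

We use strong convexity in the familiar form

$$D_i(u,v)=\int_0^1\langle\nabla\psi^i(v+t(u-v))-\nabla\psi^i(v),u-v\rangle\,dt\ \ge\ \tfrac12\|u-v\|_i^2 . \tag{2}$$

Fix a starting point $x^1\in\mathcal X$, an integer $K\ge1$, and numbers $0<\Omega_i<\infty$ such that

$$D_i(x_i^*,x_i^1)\le\Omega_i . \tag{3}$$

The choice $\Omega_i=\max_{u,v\in\mathcal X_i}D_i(u,v)$ of [7] is a special case. Throughout, $g^k=f'_{x^k}$, and $\bar x$ is a point with the largest objective value among $x^1,\dots,x^K$. Basic MD with step-size $\mu>0$ is the recurrence

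$$x^{k+1}=\operatorname*{argmax}_{x\in\mathcal X}\ \langle g^k,x\rangle-\frac1\mu D(x,x^k),\qquad D(x,y)=\sum_{i=1}^N D_i(x_i,y_i).$$

We recall its bound for comparison only. It will reappear as a special case of Lemma 2.

**Theorem 1** [2,8] *Let $\mathcal L^2=\sum_i\mathcal L_i^2$ and $\Omega=\sum_i\Omega_i$. With $\mu=\sqrt{2\Omega}/(\mathcal L\sqrt K)$, basic MD satisfies $f^*-f(\bar x)\le\mathcal L\sqrt{2\Omega/K}$.*

*Remark 1.* The usual proof combines the optimality condition of the projection with the three-point identity of Chen and Teboulle [3] to establish

$$\mu\langle g^k,x^*-x^{k+1}\rangle\le D(x^*,x^k)-D(x^*,x^{k+1})-D(x^{k+1},x^k). \tag{4}$$

Inequality (4) is also an instance of the three-point property in Tseng [13], which is the closest precursor of our linearization step. Its left side contains $x^{k+1}$ where $x^k$ is wanted. One therefore adds the correction $\mu\langle g^k,x^{k+1}-x^k\rangle$, absorbs it into the last distance by Young's inequality, and sums over $k$. See [1] for a presentation through potential functions and [6] for one through conjugate functions. Neither (4) nor the displacement $x^{k+1}-x^k$ has to be considered below.

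## 3 Weighted Mirror Descent

We first express the weighted distance through tangent planes, then compare consecutive planes, and finally derive the optimality bound.

### 3.1 Weighted distance function

Given weights $\alpha_i>0$ and a step-size $\mu>0$, the algorithm of [7] is

$$x^{k+1}=\operatorname*{argmax}_{x\in\mathcal X}\ \langle g^k,x\rangle-\sum_{i=1}^N w_iD_i(x_i,x_i^k),\qquad w_i=\frac{\alpha_i}{\mu}. \tag{5}$$

The maximum is attained, by (2) and the closedness of $\mathcal X$. Weighted sums of block distances also occur in the randomized method of Dang and Lan [4]. Define

$$\psi(x)=\sum_{i=1}^N w_i\psi^i(x_i),\qquad T_k(x)=\psi(x^k)+\langle\nabla\psi(x^k),x-x^k\rangle,\qquad c=\sum_{i=1}^N\frac{\mathcal L_i^2}{2w_i}.$$

The weighted distance in (5) is the height of $\psi$ above its tangent plane $T_k$:

$$\psi(x)-T_k(x)=\sum_{i=1}^N w_iD_i(x_i,x_i^k)\ \ge\ 0,\qquad x\in\mathcal X. \tag{6}$$

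The only algebra we need is a completion of squares. For all real $r_1,\dots,r_N$,

$$\sum_{i=1}^N\frac{w_ir_i^2}{2}-\sum_{i=1}^N\mathcal L_ir_i+c=\sum_{i=1}^N\frac{(w_ir_i-\mathcal L_i)^2}{2w_i}\ \ge\ 0. \tag{7}$$

### 3.2 Consecutive tangent planes

**Lemma 1** *For every $k\ge1$ and $x\in\mathcal X$,*

$$T_{k+1}(x)-T_k(x)\ \ge\ \langle g^k,x-x^k\rangle-c .$$

*Proof* Consider the function

$$h(x)=\psi(x)-T_k(x)-\langle g^k,x-x^k\rangle+c .$$

By (6), (2) and $\|g_i^k\|_{i*}\le\mathcal L_i$, the value $h(x)$ is at least the left side of (7) with $r_i=\|x_i-x_i^k\|_i$. Hence $h\ge0$ on $\mathcal X$.

By (5), the point $x^{k+1}$ minimizes $h$ over the convex set $\mathcal X$, so the derivative of $h$ at $x^{k+1}$ towards any $x\in\mathcal X$ is nonnegative. Therefore

$$0\ \le\ h(x^{k+1})+\langle\nabla h(x^{k+1}),x-x^{k+1}\rangle\ =\ T_{k+1}(x)-T_k(x)-\langle g^k,x-x^k\rangle+c .$$

The equality holds because linearizing at $x^{k+1}$ replaces $\psi$ by $T_{k+1}$ and leaves the other terms of $h$, which are affine, unchanged. □

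### 3.3 Optimality bound and optimal weights

Lemma 1 forces the tangent planes to rise at $x^*$ while the error exceeds $c$. They cannot rise above $\psi(x^*)$, and this bounds the error.

**Lemma 2** *For all positive weights and every positive step-size,*

$$f^*-f(\bar x)\ \le\ B(\alpha,\mu):=\frac1{K\mu}\sum_{i=1}^N\alpha_i\Omega_i+\frac\mu2\sum_{i=1}^N\frac{\mathcal L_i^2}{\alpha_i}\ =\ \frac1K\sum_{i=1}^Nw_i\Omega_i+c. \tag{8}$$

*Proof* For $k\le K$ we have $\langle g^k,x^*-x^k\rangle\ge f^*-f(x^k)\ge f^*-f(\bar x)$. Sum Lemma 1 at $x=x^*$ over $k=1,\dots,K$, and use (6) and (3):

$$K\big(f^*-f(\bar x)-c\big)\ \le\ T_{K+1}(x^*)-T_1(x^*)\ \le\ \psi(x^*)-T_1(x^*)\ \le\ \sum_{i=1}^Nw_i\Omega_i .\qquad\square$$

The quantity $B$ is the bound [7, (14)], and optimality of the parameters in [7] means that they minimize it. Write

$$S=\sum_{i=1}^N\mathcal L_i\sqrt{\Omega_i},\qquad \rho_i=\sqrt{2\Omega_i/K}.$$

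**Theorem 2** *The global minimum of $B$ over positive $\alpha$ and $\mu$ is $\sqrt{2/K}\,S$. It is attained exactly when $\alpha_i/\mu=\mathcal L_i/\rho_i$ for all $i$. Under the normalization $\sum_i\alpha_i\Omega_i=1$, the unique minimizer is*

$$\alpha_i=\frac{\mathcal L_i}{\sqrt{\Omega_i}\,S},\qquad \mu=\frac{\sqrt2}{\sqrt K\,S}. \tag{9}$$

*Proof* With $r_i=\rho_i$, identity (7) reads

$$B(\alpha,\mu)-\sqrt{2/K}\,S=\sum_{i=1}^N\frac{(w_i\rho_i-\mathcal L_i)^2}{2w_i}.$$

This proves the first two claims. When $\alpha_i=\mu\mathcal L_i/\rho_i$, the normalization becomes $\mu\sqrt{K/2}\,S=1$, which gives (9). □

**Theorem 3** *With the parameters (9), the weighted MD algorithm (5) satisfies*

$$f^*-f(\bar x)\ \le\ \frac{\sqrt2\,\sum_{i=1}^N\mathcal L_i\sqrt{\Omega_i}}{\sqrt K}. \tag{10}$$

*Proof* By Theorem 2, the right side is the value of the bound (8) at (9). □

The comparison with basic MD [7, Corollary 1] needs no further inequality.

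**Corollary 1** *The bound (10) is at most the bound $\mathcal L\sqrt{2\Omega/K}$ of Theorem 1.*

*Proof* The former is the minimum of $B$. The latter is the value of $B$ at $\alpha_1=\dots=\alpha_N=1$ and $\mu=\sqrt{2\Omega}/(\mathcal L\sqrt K)$. □

*Remark 2.* Two ingredients have known counterparts. The number $-T_k(x^*)$ is the Lyapunov function of Nemirovski and Yudin [8], written without the conjugate of $\psi$. In view of (6), Lemma 1 is thus equivalent to the classical one-step estimate. Also, an inequality of the form $h\ge0$ is used by Teboulle [12] as a hypothesis in place of Lipschitz continuity and strong convexity, within a three-point analysis.

## 4 Weighted Mirror Descent on simplices and cubes

The proof of the main result is complete. We add two examples concerning its scope and its sharpness.

### 4.1 Log-entropy distances on simplices

The Markov Random Fields application in [7] uses probability simplices with $\psi^i(u)=\sum_ju_j\log u_j$ and the $\ell_1$-norm. This function is not differentiable on the boundary, and its Bregman distance is unbounded. Section 3 nevertheless applies unchanged, because it differentiates $\psi^i$ only at iterates and uses (2) only when $v$ is an iterate.

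Indeed, let block $i$ have $n_i\ge2$ coordinates and start from the uniform vector. The update (5) is $x_{ij}^{k+1}\propto x_{ij}^k\exp(g_{ij}^k/w_i)$, so all iterates are positive. Inequality (2) is Pinsker's inequality, which states that $\sum_ju_j\log(u_j/v_j)\ge\frac12\|u-v\|_1^2$ for probability vectors $u,v$. As observed in [7], condition (3) holds with $\Omega_i=\log n_i$, since $D_i(u,x_i^1)=\log n_i+\sum_ju_j\log u_j\le\log n_i$. The parameters (9) therefore give

$$f^*-f(\bar x)\le\sqrt{2/K}\,\sum_{i=1}^N\mathcal L_i\sqrt{\log n_i}.$$

### 4.2 Euclidean distances on cubes

Theorem 2 minimizes an upper bound. The same parameters also minimize the actual worst-case error over all problems with the given constants. To see this, we place a copy of the classical hard function for subgradient methods [5,8,9] on each block.

**Proposition 1** *For every $K\ge1$ and all positive $\mathcal L_i,\Omega_i$, there is an instance of (1) with $\max_{u,v}D_i(u,v)=\Omega_i$ on which algorithm (5) has error exactly $\sqrt{2/K}\,S$, whatever the weights and the step-size.*

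*Proof* Take the Euclidean norm and

$$\mathcal X_i=[0,\rho_i]^K,\qquad \psi^i(u)=\tfrac12\|u\|_2^2,\qquad f(x)=\sum_{i=1}^N\mathcal L_i\min_{1\le j\le K}x_{ij},\qquad x^1=0 .$$

The largest distance in block $i$ is $K\rho_i^2/2=\Omega_i$. As the $i$-th block of the subgradient choose $\mathcal L_ie_j$, where $j$ indexes a smallest coordinate of $x_i$ and $e_j$ is the corresponding unit vector.

Each iteration changes at most one coordinate in each block. Hence, for $k\le K$, every block of $x^k$ still has a zero coordinate, and $f(\bar x)=0$. On the other hand, $f^*=\sum_i\mathcal L_i\rho_i=\sqrt{2/K}\,S$. □

## 5 Conclusion

The optimality bound of weighted Mirror Descent follows from one completion of squares, one linearization at a minimizer and one telescoping sum. The same square shows that the weights of Luong, Parpas, Rueckert and Rustem minimize the bound globally and are unique up to scaling. A product of cubes shows that no choice of weights has a better worst case.
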